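# Exact Bias and Minimax Weights for Spatial Regression under a Moran's I Restriction on Unmeasured Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Spatial regression is often used to adjust for unmeasured confounders that are believed to be spatially autocorrelated. Woodward, Dominici and Zubizarreta (2025) showed that its generalized least squares (GLS) estimator solves a balancing weights problem, and they bounded its bias through the confounder's Moran's I. We replace their bound by the exact worst-case bias and their weighting problem by the minimax one. For any design and any number of confounders, each with its own spatial structure, we show that: (i) the minimax weights are those of GLS with an additive conditional autoregressive covariance; and (ii) although the class of confounders is not convex, no estimator improves on their worst-case root mean squared error by more than a factor of 2, and this factor is sharp. In contrast, the original weights can lose an unbounded factor, however they are tuned. We also find the order of the price of not knowing the confounder's strength, and a threshold above which that strength can be removed from the bias bound. Finally, we give a necessary and sufficient condition for consistency that covers random effects and conditional autoregressive models whose geometry changes with the sample size.

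## 1 Introduction

### 1.1 Unmeasured confounding and Moran's I

Evaluations of environmental policy compare treated and untreated locations that may differ in ways nobody recorded. Often, all that can be said about the missing variable is that nearby locations have similar values. Moran's I is the usual way to quantify such a statement.

In a study of Superfund remediation, Woodward, Dominici and Zubizarreta (2025), henceforth WDZ, connected this statistic to spatial regression. They proved that GLS weights minimize weight dispersion plus a penalty on the imbalance of the eigenvectors of the spatial covariance matrix (their Proposition 4.2). They then bounded the confounding bias in terms of Moran's I (their Proposition 5.1). They noted that the bound can be conservative, and computed the worst case by nonlinear programming. They also posed two open problems: outcome-driven choice of hyperparameters, and large-sample theory for random effects and conditional autoregressive (CAR) models.

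### 1.2 Spatial regression and minimax weighting

Finite-sample analyses of spatial confounding include Hodges and Reich (2010), Paciorek (2010) and Dupont et al. (2023). Gilbert et al. (2025) proved that Gaussian process GLS is consistent when the confounder is continuous and the exposure has additive i.i.d. noise. For random fields, Datta and Stein (2025) characterized when the effect is estimable. Huang (2026) obtained minimax rates in a spectral model, as well as consistency conditions for the intrinsic CAR model on regular grids. These works do not determine what can be learned from Moran's I.

A second literature treats regression as weighting (Chattopadhyay and Zubizarreta 2023) and chooses weights by a minimax criterion (Ben-Michael et al. 2021). When the unknown mean lies in a convex set, the best affine estimator has mean squared error within a factor 1.25 of the best estimator (Donoho 1994). Armstrong et al. (2026) develop this theory for a regression coefficient. A restriction on Moran's I is not convex, however, and over nonconvex sets linear estimators can be arbitrarily inefficient (Cai and Low 2004).

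### 1.3 Contribution and outline

We make four contributions. First, we compute the exact worst-case bias of any balancing weights at a given Moran's I (Section 3). Second, in our main result, we find the minimax weights and the sharp constant that compares them with all estimators (Section 4). Third, we treat confounders of unknown strength, which gives a frequentist answer to WDZ's question on outcome-driven tuning for a single spatial structure (Section 5). Fourth, we characterize consistency of GLS, and apply the result to each of their three model classes (Section 6). Section 2 fixes notation, and Sections 7 and 8 conclude. All proofs are in the Supplementary Materials.

## 2 Spatial regression and its implied weights

Let $Z\in\{0,1\}^n$ be the treatment, with $n_t$ treated units, and let $X$ be an $n\times p$ covariate matrix that includes an intercept. Write $E=\{x\in\mathbb R^n:\mathbf 1^\top x=0\}$, and let $\Pi$ be the projection onto $E$. Until Section 6 we condition on $X$, $Z$ and the unmeasured confounders. The outcome model is
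$$Y=X\beta+\tau Z+h+\epsilon,\qquad \mathbb E\epsilon=0,\quad \operatorname{Cov}(\epsilon)=\sigma^2I,\quad \sigma>0. \tag{1}$$
Here $h=\gamma\Pi U$ for a single confounder $U$, and $h=\sum_{j=1}^J\gamma_j\Pi U_j$ for several.

We also allow a *heterogeneous* version of (1), in which each treated unit has its own unrestricted effect and $\tau$ is the average of these effects. Both versions have the form
$$Y=D\theta+h+\epsilon,\qquad \tau=c^\top\theta,$$
with $\theta$ unrestricted. We assume that $D$ has full column rank.

For weights $w$, put $l_i=(2Z_i-1)w_i$, so that the weighted difference in means is $l^\top Y$. Its bias is bounded in $\theta$ exactly when
$$l\in\mathcal L=\{l:D^\top l=c\}\subset E\setminus\{0\},$$
and the bias is then $l^\top h$. In model (1), $l\in\mathcal L$ means that the weights balance $X$ and sum to one in each arm. The heterogeneous model also requires weight $1/n_t$ on each treated unit.

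Let $W$ be a symmetric linear map on $E$, with smallest eigenvalue $\nu$ and largest eigenvalue $\mu>\nu$. The Moran's I of a nonconstant vector $U$ is
$$\mathcal I(U)=u^\top Wu/\|u\|^2,\qquad u=\Pi U.$$

WDZ use the working covariance $\Sigma=\sigma^2I+\rho^2S$, where $S$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_n\ge0$, and they take $W=\Pi S\Pi/\lambda_1$. In model (1), they show that the GLS weights solve
$$c_0=\min_{l\in\mathcal L}\ \{\sigma^2\|l\|^2+\rho^2\,l^\top Sl\}, \tag{2}$$
and that the bias of GLS satisfies
$$|l^\top h|\le\|h\|\left\{\frac{c_0(m_1+m_n)^2}{4m_1m_nm_U}\right\}^{1/2}, \tag{3}$$
where $m_k=\sigma^2+\rho^2\lambda_k$ and $m_U=\sigma^2+\rho^2\lambda_1\mathcal I(U)$.

## 3 The exact bias of a spatial contrast

The bound (3) uses two facts about the confounder: its strength $\|h\|$ and its Moran's I. For $B>0$ and $\nu<\iota<\mu$, we therefore consider
$$\mathcal H=\{h\in E:\ \|h\|\le B,\ h^\top Wh\ge\iota\|h\|^2\}.$$
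Define
$$Q=\frac{\mu I-W}{\mu-\iota},\qquad \delta=\frac{\mu-\iota}{\mu-\nu}\in(0,1).$$
Small $\delta$ means strong autocorrelation. Let $v_1,\dots,v_{n-1}$ be orthonormal eigenvectors of $W$, and let $q_k\in[0,1/\delta]$ be the corresponding eigenvalues of $Q$. The restriction on Moran's I reads $h^\top Qh\le\|h\|^2$. Throughout, $0/0=0$ and $x/0=\infty$ for $x>0$.

**Proposition 3.1 (Exact worst-case bias).** *For nonzero $l\in E$, let*
$$\Phi(a)=\sum_k\frac{(l^\top v_k)^2}{1-a+aq_k}.$$
*Then*
$$\max\{(l^\top u)^2:\ u\in E,\ \|u\|=1,\ \mathcal I(u)=\iota\}=\min_{-\delta/(1-\delta)\le a\le1}\Phi(a), \tag{4}$$
$$\max_{h\in\mathcal H}|l^\top h|=B\,g(l),\qquad\text{where } g(l)^2=\min_{0\le a\le1}\Phi(a). \tag{5}$$
*Moreover, $\delta\|l\|^2\le g(l)^2\le\|l\|^2$.*

Since the maximum in (4) is attained, it gives the best possible bound in terms of $\|h\|$ and $\mathcal I(U)$. It also reduces WDZ's nonconvex program to a convex minimization in one variable. The proof is a direct form of the duality for two quadratic forms known as the S-lemma (Pólik and Terlaky 2007). A simpler closed form already improves on (3).

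**Corollary 3.2.** *Let $[\nu_0,\mu_0]\supset[\nu,\mu]$ and $\varphi(t)=\arccos\sqrt{(t-\nu_0)/(\mu_0-\nu_0)}$. For nonzero $l,h\in E$,*
$$|l^\top h|\le\|l\|\,\|h\|\cos\{\varphi(\mathcal I(l))-\varphi(\mathcal I(h))\}. \tag{6}$$
*In the setting of (3), with $[\nu_0,\mu_0]=[\lambda_n/\lambda_1,1]$, the right side of (6) is at most the right side of (3) multiplied by*
$$\frac{2\sqrt{m_U(m_1+m_n-m_U)}}{m_1+m_n}\le1 .$$

The bias is thus controlled by the gap between the Moran's I of the confounder and that of the signed weights. The improvement factor tends to zero as $\mathcal I(U)\to1$ and $m_1/m_n\to\infty$.

## 4 A minimax weighting framework

We now allow $J$ confounders, for example one that is nearly constant within states and one that varies smoothly with distance. The $j$th has its own $W_j$, $B_j$ and $\iota_j$, which define $\mathcal H_j$, $Q_j$, $v_{jk}$, $q_{jk}$ and $g_j$ as above. The maps $W_j$ need not commute. Over $h\in\mathcal H_1+\dots+\mathcal H_J$, the worst-case mean squared error of $l^\top Y$ is
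$$R(l)=\sigma^2\|l\|^2+\Big\{\sum_jB_jg_j(l)\Big\}^2 .$$
Put $R_{\rm lin}=\min_{l\in\mathcal L}R(l)$, and let $\mathcal T=\{(r,s)\in[0,1]^{2J}:\sum_j(r_j+s_j)=1\}$.

**Proposition 4.1 (Minimax weights).** *For every $l\in\mathcal L$, we have $R(l)=\min_{(r,s)\in\mathcal T}F(l;r,s)$, where*
$$F(l;r,s)=\sigma^2\sum_iw_i^2+\sum_{j,k}\frac{B_j^2}{r_j+s_jq_{jk}}\Big(\sum_{i:Z_i=1}w_iv_{jki}-\sum_{i:Z_i=0}w_iv_{jki}\Big)^2. \tag{7}$$
*The function $F$ is jointly convex, and $R$ has a unique minimizer $l^*$ on $\mathcal L$. Let $(r^*,s^*)$ minimize $V(r,s)=\min_{l\in\mathcal L}F(l;r,s)$ over $\mathcal T$. Then $R_{\rm lin}=V(r^*,s^*)$, and $l^{*\top}Y$ is the GLS estimator of $\tau$ with covariance*
$$\Sigma^*=\sigma^2I+\sum_jB_j^2\,(r_j^*I+s_j^*Q_j)^{-1}. \tag{8}$$
*The inverses are taken on $E$ and extended by zero on constants. If $r_j^*=0$, the pseudoinverse is used and the top eigenspace of $W_j$ is balanced exactly.*

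Problem (2) penalizes the imbalance of an eigenvector in proportion to its eigenvalue. The minimax penalty is different. When $s_j^*>0$, the $j$th term of (8) is a multiple of $(tI-W_j)^{-1}$ for some $t\ge\mu_j$. This is a covariance of CAR form with weight matrix $W_j$ and a sum-to-zero constraint. It is proper if $r_j^*>0$ and intrinsic otherwise. Its hyperparameters minimize the model-based variance $V$, so they can be chosen without outcomes.

Regularization with two parameters also appears in optimal recovery over intersections of ellipsoids (Melkman and Micchelli 1979; Foucart and Liao 2024). The connection is that the convex hull of $\mathcal H$ turns out to be such an intersection. A nonlinear estimator, however, can exploit the difference between $\mathcal H$ and its hull. The next result determines how much it can gain. For Gaussian errors, let
$$R_*=\inf_{\hat\tau}\ \sup_{\theta,\ h\in\mathcal H_1+\dots+\mathcal H_J}\mathbb E(\hat\tau-\tau)^2,$$
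where the infimum is over all estimators.

**Proposition 4.2 (Optimality among all estimators).** *Suppose that $\epsilon\sim\mathcal N(0,\sigma^2I)$.*

*(i) For every design, with constant or heterogeneous effects, and for all $J$, $W_j$, $B_j$ and $\iota_j$,*
$$R_*\le R_{\rm lin}\le4R_*.$$

*(ii) The constant 4 is sharp. In model (1), fix any design with $n\ge p+2$ and any $\iota\in(1/2,1)$. Take $J=1$, $B=1$ and $W=\Pi S\Pi/\lambda_1$. Then the supremum of $R_{\rm lin}/R_*$ over $S$ and $\sigma$ equals 4.*

*(iii) If $r_j^*>0$ for all $j$, then $R_{\rm lin}\le1.25R_*$.*

The proof uses the hardest one-dimensional subproblem, as in Donoho (1994). The additional ingredient is geometric: for every $x$ in the convex hull of the class, some translate of the segment $[0,x]$ lies in the class itself. This property is preserved under sums, which is why the constant does not grow with $J$.

We next locate the original weighting problem within this framework.

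**Proposition 4.3 (Standard spatial regression).** *Consider model (1) with $J=1$, and let $l_\rho$ solve (2).*

*(i) Let $W=\Pi S\Pi/\lambda_1$. Then $\inf_\rho R(l_\rho)\le R_{\rm lin}/\delta$. For every $n$ divisible by 6, there is a random effects design with $\delta=1-\iota$ in which, for all $\iota\in(0,1)$,*
$$\inf_\rho R(l_\rho)\ge\frac{R_{\rm lin}}{16\delta+8\sigma^2/B^2}.$$

*(ii) Suppose that $\rho>0$ and that $C=\Pi S\Pi$ is positive definite on $E$. Take*
$$W=-C^{-1},\qquad B^2=\rho^2\|Cl_\rho\|^2/l_\rho^\top Cl_\rho,\qquad \iota=-\rho^2/B^2,$$
*allowing $\iota\in\{\nu,\mu\}$. Then $l_\rho$ is the minimax choice of weights over $\mathcal H$, and its worst-case mean squared error is $c_0$.*

By part (i), using the same matrix as the covariance and in Moran's I can cost a factor of order $1/(1-\iota)$, and this order is exact. By part (ii), problem (2) is itself a minimax problem, but for Moran's I computed from the negative precision matrix.

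## 5 Confounders of unknown strength

In this section $J=1$, the errors are Gaussian, and $\sigma$ and $\iota$ are known. The strength $B\ge0$ is unknown. We write $\mathcal H(B)$ and $R_{\rm lin}(B)$ to show the dependence on it.

### 5.1 Choosing the hyperparameters from the outcomes

Let $N=\lceil\log_4(1/\delta)\rceil$ and $t_\delta=2\sqrt{\log(1/\delta)}$. For $k=0,\dots,N$, let $l_k$ be the minimax weights for strength $2^k\sigma$, and form the interval
$$\mathcal J_k=\big[\,l_k^\top Y-t_\delta\sigma\|l_k\|,\ \ l_k^\top Y+t_\delta\sigma\|l_k\|\,\big].$$
Set $T_0=l_0^\top Y$, and for $k\ge1$ let $T_k$ be the point of $\mathcal J_k$ closest to $T_{k-1}$.

**Proposition 5.1 (Price of adaptation).** *For every design and every $B\ge0$,*
$$\sup_{\theta,\ h\in\mathcal H(B)}\mathbb E(T_N-\tau)^2\le\{36+32\log(1/\delta)\}\,R_{\rm lin}(B).$$
*Conversely, in model (1), for every design with $n\ge p+2$ and every $\delta\in(0,1)$, there is an $S$ with the following property. For $W=\Pi S\Pi/\lambda_1$ and $\iota=1-\delta$, every estimator satisfies*
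$$\sup_{B\ge0}\ \sup_{\theta,\ h\in\mathcal H(B)}\frac{\mathbb E(\hat\tau-\tau)^2}{R_{\rm lin}(B)}\ge\frac{\log(1/\delta)}{12}.$$

The estimator is a variant of Lepski's (1990) method, and the lower bound follows the idea of Brown and Low (1996). Logarithmic prices are familiar from that literature. Here the worst-case price depends on Moran's I alone, and not on the sample size or the range of $B$.

### 5.2 A bias bound that does not involve $\gamma$

Let $\iota_D$ be the largest Moran's I of a nonconstant vector in the column space of $D$. Let $\Pi_D^\perp$ be the projection onto the orthogonal complement of that space. Define $\varphi$ as in Corollary 3.2, with $[\nu_0,\mu_0]=[\nu,\mu]$.

**Proposition 5.2.** *Assume only that $h^\top Wh\ge\iota\|h\|^2$.*

*(i) If $\iota>\iota_D$, then for every $l\in\mathcal L$,*
$$|l^\top h|\le\frac{g(l)\,\|\Pi_D^\perp\,\mathbb EY\|}{\sin\omega},\qquad\omega=\varphi(\iota_D)-\varphi(\iota).$$

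*(ii) If $\iota<\iota_D$, then any confidence set for $\tau$ with coverage at least $1-\alpha>0$ over this class has infinite expected length when $\mathbb EY=0$.*

The bound in (i) can be estimated. The residual sum of squares from ordinary least squares, divided by $\sigma^2$, is noncentral chi-squared. It therefore yields an upper $1-\alpha/2$ confidence limit $\hat A$ for $\|\Pi_D^\perp\mathbb EY\|$. For prespecified $l$, a union bound shows that
$$l^\top Y\pm\{g(l)\hat A/\sin\omega+z_{1-\alpha/4}\,\sigma\|l\|\}$$
covers $\tau$ with probability at least $1-\alpha$ for every $\gamma$. This is a benefit of nonconvexity. For convex symmetric classes, Armstrong et al. (2026) show that the size of the class cannot be chosen from the data when forming confidence intervals.

## 6 Spatial regression in large samples

Every $l\in\mathcal L$ has $\|l\|^2\ge1/n_t+1/(n-n_t)\ge4/n$. For $J=1$, Propositions 3.1 and 4.2 therefore give
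$$R_*\ge(\sigma^2+\delta B^2)/n .$$
The quantity $B^2/n$ is the bound on the sample variance of $h$. If it and $\delta$ stay fixed, no estimator has vanishing worst-case error. Consistency must therefore be described by something other than Moran's I.

Consider model (1) and a working covariance with ratio $\vartheta=\rho^2/\sigma^2>0$. Put $P_0=(I+\vartheta S)^{-1}$. For the intrinsic CAR model with graph Laplacian $\Lambda$ and the usual flat prior on its null space, put $P_0=\Lambda(\Lambda+\vartheta I)^{-1}$. Then
$$\hat\tau_{GLS}=\frac{Z^\top PY}{Z^\top PZ},\qquad P=P_0-P_0X(X^\top P_0X)^+X^\top P_0 .$$
The vector $Ph$ is the residual left when the spatial model, without treatment, is fitted to the confounder. Write $\Delta=\|Ph\|_1/n$ for its mean absolute value.

**Assumption 6.1 (Independent assignment and positivity).** Given $(X,h,P_0)$, the $Z_i$ are independent with success probabilities in $[\eta,1-\eta]$, where $0<\eta<1/2$ is fixed. The moment conditions in (1) hold given $(X,h,P_0,Z)$.

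**Proposition 6.1.** *Suppose that Assumption 6.1 holds and that $\kappa=\eta(1-\eta)\operatorname{tr}(P)/n>0$.*

*(i) With probability at least $1-4/(\kappa^2n)$, the conditional bias of $\hat\tau_{GLS}$ is at most $\Delta/\kappa$ in absolute value, and its conditional variance is at most $2\sigma^2/(\kappa n)$.*

*(ii) If $\Delta>0$, then for some admissible assignment probabilities, the conditional bias is at least $(1-2\eta)\Delta$ with probability at least $(1-2\eta)/2$.*

*Hence, along any sequence of designs with $\operatorname{tr}(P)/n$ bounded away from zero, $\hat\tau_{GLS}$ is consistent for all admissible assignment probabilities if and only if $\Delta\to0$ in probability.*

No relation is required between the covariance matrices at different sample sizes. In the next result, consistency is again meant for all admissible assignment probabilities.

**Corollary 6.2.** *Fix $p$ and $\vartheta$. In (ii) and (iii), let the locations $\mathbf s_i\in\mathbb R^d$ be i.i.d. with a density, and let $h_i=f(\mathbf s_i)$ up to centering, where $\mathbb Ef(\mathbf s_1)^2<\infty$.*

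*(i) The random effects estimator with $K_n$ clusters is consistent for all uniformly bounded, cluster-constant confounders if and only if $K_n/n\to0$.*

*(ii) The intrinsic CAR estimator is consistent on any sequence of unweighted graphs without isolated sites such that*
$$n^{-1}\sum_{i\sim j}\min(1,\|\mathbf s_i-\mathbf s_j\|^2)\to0\quad\text{in probability}.$$
*This includes symmetrized $k$-nearest-neighbor graphs with fixed $k$.*

*(iii) The Gaussian process estimator with any fixed Matérn correlation is consistent.*

Parts (i) and (ii) answer the consistency question of WDZ. The approximation step in the proof follows Gilbert et al. (2025). For binary treatment, part (iii) removes their continuity requirements on the confounder and on the mean of the treatment.

## 7 Practical considerations

Three recommendations follow. First, sensitivity plots of bias against Moran's I should use (4) or (5). These formulas also apply to weights that do not come from a regression, provided that they lie in $\mathcal L$.

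Second, when several forms of spatial confounding are plausible, (7) determines how closely each eigenvector should be balanced. There is no need to choose a number of eigenvectors or separate tolerances. The identity $R(l)=\min_{\mathcal T}F(l;r,s)$ holds for each $l$, so adding the constraints $w_i\ge0$, when feasible, gives the minimax nonnegative weights. Proposition 4.2 concerns the unconstrained weights only.

Third, $\iota_D$ is worth computing at the design stage. If the assumed Moran's I exceeds $\iota_D$, the outcomes bound the strength of the confounder. If it falls below $\iota_D$, a bound on the strength must come from subject-matter knowledge.

## 8 Discussion

Information on a confounder's strength and Moran's I leads to a specific weighting problem. Its solution is a spatial regression with a covariance of CAR form, and its worst-case root mean squared error is within the sharp factor 2 of that of any estimator.

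The results assume additive confounding, no interference, and uncorrelated errors of equal variance. The comparisons with all estimators assume Gaussian errors with known variance. Proposition 5.1 is sharp in order but not in its constants, and it adapts to the strength of one confounder only. Adaptation over several spatial structures, and the limiting distribution of the estimators in Corollary 6.2, are not addressed here.

## References

Armstrong, T. B., Kolesár, M., and Kwon, S. (2026), "Bias-aware inference in regularized regression models," arXiv:2012.14823, revised version.

Ben-Michael, E., Feller, A., Hirshberg, D. A., and Zubizarreta, J. R. (2021), "The balancing act in causal inference," arXiv:2110.14831.

Brown, L. D. and Low, M. G. (1996), "A constrained risk inequality with applications to nonparametric functional estimation," *Annals of Statistics*, 24, 2524–2535.

Cai, T. T. and Low, M. G. (2004), "Minimax estimation of linear functionals over nonconvex parameter spaces," *Annals of Statistics*, 32, 552–576.

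Chattopadhyay, A. and Zubizarreta, J. R. (2023), "On the implied weights of linear regression for causal inference," *Biometrika*, 110, 615–629.

Datta, A. and Stein, M. L. (2025), "Consistent infill estimability of the regression slope between Gaussian random fields under spatial confounding," arXiv:2506.09267.

Donoho, D. L. (1994), "Statistical estimation and optimal recovery," *Annals of Statistics*, 22, 238–270.

Donoho, D. L., Liu, R. C., and MacGibbon, B. (1990), "Minimax risk over hyperrectangles, and implications," *Annals of Statistics*, 18, 1416–1437.

Dupont, E., Marques, I., and Kneib, T. (2023), "Demystifying spatial confounding," arXiv:2309.16861.

Foucart, S. and Liao, C. (2024), "Radius of information for two intersected centered hyperellipsoids and implications in optimal recovery from inaccurate data," arXiv:2401.11112.

Gilbert, B., Ogburn, E. L., and Datta, A. (2025), "Consistency of common spatial estimators under spatial confounding," *Biometrika*, 112, asae070.

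Gill, R. D. and Levit, B. Y. (1995), "Applications of the van Trees inequality: a Bayesian Cramér–Rao bound," *Bernoulli*, 1, 59–79.

Hodges, J. S. and Reich, B. J. (2010), "Adding spatially-correlated errors can mess up the fixed effect you love," *The American Statistician*, 64, 325–334.

Huang, X. (2026), "The spatial confounding endgame: resolution, roughness, and the limits of effect estimation," arXiv:2611.38577.

Lepski, O. V. (1990), "On a problem of adaptive estimation in Gaussian white noise," *Theory of Probability and Its Applications*, 35, 454–466.

Li, K.-C. (1982), "Minimaxity of the method of regularization on stochastic processes," *Annals of Statistics*, 10, 937–942.

Melkman, A. A. and Micchelli, C. A. (1979), "Optimal estimation of linear operators in Hilbert spaces from inaccurate data," *SIAM Journal on Numerical Analysis*, 16, 87–105.

Paciorek, C. J. (2010), "The importance of scale for spatial-confounding bias and precision of spatial regression estimators," *Statistical Science*, 25, 107–125.

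Pólik, I. and Terlaky, T. (2007), "A survey of the S-lemma," *SIAM Review*, 49, 371–418.

Woodward, S. M., Dominici, F., and Zubizarreta, J. R. (2025), "Understanding spatial regression models from a weighting perspective in an observational study of Superfund remediation," arXiv:2508.19572.

---

# Supplementary Materials

## A Proof of Proposition 3.1 and Corollary 3.2

### Proof of Proposition 3.1

Put $A_a=I+a(Q-I)$. This map is positive semidefinite exactly for $-\delta/(1-\delta)\le a\le1$. A unit vector $u$ with $\mathcal I(u)=\iota$ has $u^\top A_au=1$. A unit vector with $\mathcal I(u)\ge\iota$ has $u^\top A_au\le1$ when $a\ge0$. In both cases the Cauchy–Schwarz inequality gives $(l^\top u)^2\le\Phi(a)$. This proves the upper bounds in (4) and (5).

For attainment, let $a$ minimize $\Phi$ on the relevant interval. A minimizer exists because $\Phi$ is lower semicontinuous, and $0<\Phi(a)\le\Phi(0)<\infty$. Define
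$$x=\sum_k\frac{l^\top v_k}{1-a+aq_k}\,v_k .$$
After dropping the terms with $l^\top v_k=0$, the function $\Phi$ is smooth near $a$, and
$$\Phi(a)=l^\top x=x^\top A_ax,\qquad\Phi'(a)=-x^\top(Q-I)x .$$

If $a=0$ is the minimizer in (5), then $x=l$ and $\Phi'(0)\ge0$. Thus $l/\|l\|$ has Moran's I at least $\iota$ and attains the bound. In each remaining case we construct $y$ with $y^\top(Q-I)y=0$.

- If $a$ is interior, then $\Phi'(a)=0$. Take $y=x$.
- If $a=1$, then $x^\top(Q-I)x\ge0$. Choose $k$ with $q_k=0$.
- If $a=-\delta/(1-\delta)$, then $x^\top(Q-I)x\le0$. Choose $k$ with $q_k=1/\delta$.

In the last two cases $A_av_k=0$, and finiteness of $\Phi(a)$ gives $l^\top v_k=x^\top v_k=0$. The signs allow us to solve $x^\top(Q-I)x+t^2(q_k-1)=0$ for real $t$. Take $y=x+tv_k$.

In all three cases, $\|y\|^2=y^\top A_ay=\Phi(a)=l^\top y$. Hence $u=y/\|y\|$ has $\mathcal I(u)=\iota$ and $(l^\top u)^2=\Phi(a)$.

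Finally, $\Phi(0)=\|l\|^2$, and every denominator in $\Phi(a)$ is at most $1/\delta$ for $a\in[0,1]$. This gives the bounds on $g$. ∎

### Proof of Corollary 3.2

Let $T=(W-\nu_0I)/(\mu_0-\nu_0)$, so that $0\preceq T\preceq I$. Write $\varphi_x=\varphi(\mathcal I(x))$, so that $x^\top Tx=\|x\|^2\cos^2\varphi_x$. Applying Cauchy–Schwarz to both terms of $l^\top h=l^\top Th+l^\top(I-T)h$ gives
$$|l^\top h|\le\|l\|\|h\|(\cos\varphi_l\cos\varphi_h+\sin\varphi_l\sin\varphi_h),$$
which is (6).

In the setting of (3),
$$c_0=\|l\|^2(m_1\cos^2\varphi_l+m_n\sin^2\varphi_l),\qquad m_U=m_1\cos^2\varphi_h+m_n\sin^2\varphi_h.$$
By Cauchy–Schwarz in $\mathbb R^2$,
$$\|l\|^2\cos^2(\varphi_l-\varphi_h)\le c_0\Big(\frac{\cos^2\varphi_h}{m_1}+\frac{\sin^2\varphi_h}{m_n}\Big)=c_0\,\frac{m_1+m_n-m_U}{m_1m_n}.$$
Dividing by the expression in braces in (3) gives the square of the stated factor. The factor is at most one by the arithmetic–geometric mean inequality. ∎

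## B Proof of Propositions 4.1, 4.2, 4.3

### Proof of Proposition 4.1

Write $b_j=B_jg_j(l)>0$ and $p_j=r_j+s_j$. If some $p_j=0$, then $F=\infty$. Otherwise, by (5), minimizing the $j$th group of terms over $s_j/p_j\in[0,1]$ gives $b_j^2/p_j$. The minimum of $\sum_jb_j^2/p_j$ subject to $\sum_jp_j=1$ is $(\sum_jb_j)^2$. Hence $R(l)=\min_{\mathcal T}F(l;r,s)$.

The identity
$$\sum_k\frac{(l^\top v_{jk})^2}{r_j+s_jq_{jk}}=\sup_{x\in E}\{2l^\top x-x^\top(r_jI+s_jQ_j)x\}$$
shows that $F$ is jointly convex and lower semicontinuous. The function $R$ is strictly convex and coercive, so it has a unique minimizer $l^*$ on $\mathcal L$. Exchanging the two minimizations gives $R_{\rm lin}=\min_{\mathcal T}V$.

Let $l'$ minimize $F(\cdot\,;r^*,s^*)$ on $\mathcal L$. Then $R(l')\le V(r^*,s^*)=R_{\rm lin}$, so $l'=l^*$. Now $F(l;r^*,s^*)$ is finite exactly when $l$ is orthogonal to $\ker Q_j$ for every $j$ with $r_j^*=0$, and it then equals $l^\top\Sigma^*l$. By the Gauss–Markov theorem, the minimizer gives the stated GLS estimator. ∎

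### Two lemmas

**Lemma B.1.** *Let $\mathcal K=\{x\in E:\|x\|\le B,\ x^\top Qx\le B^2\}$. Then $\mathcal K$ is the convex hull of $\mathcal H$. For each $x\in\mathcal K$ there is an $h_0$ such that $h_0+tx\in\mathcal H$ for all $t\in[0,1]$. If also $\|x\|=B$, then $tx\in\mathcal H$ for all $t\in[-1,1]$.*

*Proof.* Clearly $\mathcal H\subset\mathcal K$. For $x\in\mathcal K$ and $a\in[0,1]$ we have $x^\top A_ax\le B^2$, so $l^\top x\le Bg(l)$. By (5), the compact sets $\mathcal H$ and $\mathcal K$ have the same support function. Since $\mathcal K$ is convex, it is the convex hull of $\mathcal H$.

Given $x\in\mathcal K$, choose a unit vector $v$ with $Qv=0$ and $v^\top x\ge0$. Choose $s\ge0$ with $\|sv+x\|=B$, and put $h_0=sv$. For $t\in[0,1]$,
$$\|h_0+tx\|^2=s^2+2st\,v^\top x+t^2\|x\|^2\in[t^2B^2,\ B^2],$$
while
$$(h_0+tx)^\top Q(h_0+tx)=t^2x^\top Qx\le t^2B^2.$$
Thus $h_0+tx\in\mathcal H$. If $\|x\|=B$, then $x^\top Qx\le\|x\|^2$, which gives the last claim. ∎

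**Lemma B.2.** *Let $M(a)$ be the minimax mean squared error for the mean of a unit-variance normal observation, when the mean lies in $[-a,a]$. Then $M(a)\ge a^2/(1+4a^2)$.*

*Proof.* Put $u=a^2$, and let $\xi\sim\mathcal N(0,1)$. The uniform prior on $\{-a,a\}$ has Bayes risk
$$u\,e^{-u/2}\,\mathbb E\{1/\cosh(a\xi)\}\ge u\,e^{-u/2}(1+u)^{-1/2},$$
where we used $\cosh y\le e^{y^2/2}$. For $u\le3$, convexity and $e^3<22$ give $e^u\le1+7u$. Hence $e^u(1+u)\le(1+4u)^2$, which proves the claim in this range.

For $u\ge3$, use the prior density $a^{-1}\cos^2\{\pi y/(2a)\}$ on $[-a,a]$, whose Fisher information is $\pi^2/u$. The van Trees inequality (Gill and Levit 1995) bounds its Bayes risk below by $1/(1+\pi^2/u)$. This is at least $u/(1+4u)$ because $\pi^2<10\le1+3u$. ∎

### Proof of Proposition 4.2

*Part (i).* The first inequality is immediate. For the second, put $R=R_{\rm lin}$ and $b=\sum_jB_jg_j(l^*)>0$.

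The worst-case bias is the support function of $\mathcal K_1+\dots+\mathcal K_J$. Its subgradients at $l^*$ are the points $x=\sum_jx_j$ with $x_j\in\mathcal K_j$ and $l^{*\top}x=b$. Since $l^*$ is optimal on the affine set $\mathcal L$, some such $x$ and some $\theta_0$ satisfy
$$\sigma^2l^*+bx=D\theta_0 .$$
Multiplying by $l^{*\top}$ gives $c^\top\theta_0=R$.

Apply Lemma B.1 to each $x_j$ and add the results. This gives an $h_0$ with $h_0+tx\in\mathcal H_1+\dots+\mathcal H_J$ for all $t\in[0,1]$. Consider the submodel
$$h=h_0+tx,\qquad\theta=-t\theta_0/b,\qquad t\in[0,1].$$
In it, $\mathbb EY=h_0-t\sigma^2l^*/b$ and $\tau=-tR/b$.

Put $m=\sigma\|l^*\|/b$, so that $R=b^2(1+m^2)$. The statistic
$$-\frac{l^{*\top}(Y-h_0)}{\sigma\|l^*\|}\sim\mathcal N(tm,1)$$
is sufficient for $t$. Its mean ranges over an interval of length $m$, and $\tau$ equals $-R/(bm)$ times that mean. By Lemma B.2,
$$R_*\ge\frac{R^2}{b^2m^2}\,M(m/2)\ge\frac{R^2}{4b^2(1+m^2)}=\frac R4 .$$

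*Part (ii).* Let $z$ be the residual of $Z$ on $X$, and put $\bar z=z/\|z\|$. Let $e$ be a unit vector orthogonal to $X$ and $Z$. For $\psi\in(0,\pi/2)$, set
$$v=\bar z\cos\psi+e\sin\psi,\qquad S=vv^\top. \tag{9}$$
Then $W=vv^\top$, $\mu=1$, $\nu=0$, $\delta=1-\iota$ and $Q=(I-vv^\top)/\delta$.

Write $\iota=\cos^2\phi$ with $0<\phi<\pi/4$, and take $\phi<\psi<\pi/4$. The vector $(\sin\phi/\sin\psi)\bar z$ lies in $\mathcal K$, and $l^\top z=1$ for every $l\in\mathcal L$. Hence
$$R_{\rm lin}\ge\frac{\sin^2\phi}{\|z\|^2\sin^2\psi}.$$

Now consider the nonlinear estimator
$$\hat\tau=\{\bar z^\top Y-\tfrac12\operatorname{sign}(e^\top Y)\}/\|z\|.$$
Each $h\in\mathcal H$ is zero or lies within angle $\phi$ of $v$ or $-v$. By symmetry it suffices to treat $v$. The triangle inequality for angles gives
$$0\le\bar z^\top h\le\|h\|\le1,\qquad e^\top h\ge\|h\|\sin(\psi-\phi).$$
If $e^\top Y>0$, we use $|\bar z^\top h-\frac12|\le\frac12$. Otherwise $e^\top h\le|e^\top\epsilon|$, so $\|h\|\le|e^\top\epsilon|/\sin(\psi-\phi)$. In both cases,
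$$\|z\|\,|\hat\tau-\tau|\le\tfrac12+|\bar z^\top\epsilon|+\frac{|e^\top\epsilon|}{\sin(\psi-\phi)} .$$
Therefore $\limsup_{\sigma\to0}R_*\le1/(4\|z\|^2)$, and
$$\liminf_{\sigma\to0}R_{\rm lin}/R_*\ge4\sin^2\phi/\sin^2\psi.$$
Letting $\psi\downarrow\phi$ proves the claim.

*Part (iii).* Keep the notation of part (i). The penalty term of $F(l^*;r^*,s^*)$ equals $b^2$. By Cauchy–Schwarz,
$$b=\sum_jl^{*\top}x_j\le b\,\Big\{\sum_j\frac{r_j^*\|x_j\|^2+s_j^*\,x_j^\top Q_jx_j}{B_j^2}\Big\}^{1/2}\le b .$$
Equality holds throughout, so $r_j^*>0$ forces $\|x_j\|=B_j$. By Lemma B.1, we may use the submodel of part (i) with $h_0=0$ and $t\in[-1,1]$. This gives $R_*\ge R^2M(m)/(b^2m^2)$. Donoho et al. (1990) show that $m^2/(1+m^2)\le1.25\,M(m)$ for all $m>0$. Hence $R\le1.25R_*$. ∎

### Proof of Proposition 4.3

*Part (i).* The weights $l_0$ for $\rho=0$ minimize $\|l\|$ on $\mathcal L$. By Proposition 3.1,
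$$R(l_0)\le(\sigma^2+B^2)\|l_0\|^2,\qquad R_{\rm lin}\ge(\sigma^2+\delta B^2)\|l_0\|^2.$$
This gives the upper bound.

For the lower bound, let $n=6k$ and $X=\mathbf 1$. In each treatment arm, take $k$ clusters of size two and $k$ clusters of size one. Let $S_{ij}=1$ if $i$ and $j$ share a cluster, and $S_{ij}=0$ otherwise. Let $v$ and $e$ be the restrictions of $2Z-\mathbf 1$ to the pairs and to the singletons, each scaled to unit length. Both are centered, $Sv=2v$ and $Se=e$. Within-pair contrasts have eigenvalue zero. Thus $\mu=1$ and $\nu=0$.

We have $z=\Pi Z=\sqrt k\,(v+e/\sqrt2)$. Since $\Sigma^{-1}z$ is centered, $l_\rho=\Sigma^{-1}z/(z^\top\Sigma^{-1}z)$, and
$$\sqrt k\;l_\rho^\top v=\Big\{1+\frac{\sigma^2+2\rho^2}{2(\sigma^2+\rho^2)}\Big\}^{-1}\ge\frac12 .$$
As $Bv\in\mathcal H$, it follows that $R(l_\rho)\ge B^2/(4k)$ for every $\rho$.

On the other hand, $l=\sqrt{2/k}\,e$ lies in $\mathcal L$ and satisfies $Ql=l/(2\delta)$. Taking $a=1$ in (5) gives $R_{\rm lin}\le(2\sigma^2+4\delta B^2)/k$. The two bounds give the stated ratio.

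*Part (ii).* The argument adapts the minimax property of ridge regression over an ellipsoid (Li 1982). Write $l=l_\rho$. Every $h\in\mathcal H$ satisfies
$$h^\top C^{-1}h\le\rho^2\|h\|^2/B^2\le\rho^2.$$
Hence the worst-case error of $l$ is at most $\sigma^2\|l\|^2+\rho^2l^\top Cl=c_0$.

The vector $x=\rho Cl/(l^\top Cl)^{1/2}$ has norm $B$ and Moran's I equal to $\iota$. So any $l'\in\mathcal L$ has worst-case error at least $\sigma^2\|l'\|^2+(x^\top l')^2$. Half the gradient of this convex function at $l$ is $\sigma^2l+\rho^2Cl=\Pi\Sigma l$. This vector lies in the column space of $D$, by the optimality condition for (2). The function is therefore minimized over $\mathcal L$ at $l$, where it equals $c_0$. ∎

## C Proof of Propositions 5.1, 5.2

### Proof of Proposition 5.1

*Upper bound.* In this proof, write $B_k=2^k\sigma$, $\sigma_k=\sigma\|l_k\|$ and $g_k=g(l_k)$. For $j>k$, adding the optimality inequalities of $l_j$ and $l_k$ gives $(B_j^2-B_k^2)(g_j^2-g_k^2)\le0$. Together with the bounds on $g$ in Proposition 3.1, this yields
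$$g_j\le g_k,\qquad\sigma_j^2\le\sigma_k^2/\delta\qquad(j>k). \tag{10}$$

For each $B$ there is a $k$ with
$$\sigma_k^2+B^2g_k^2\le4R_{\rm lin}(B). \tag{11}$$
There are three cases.

- If $B\le\sigma$, take $k=0$ and use $R_{\rm lin}(\sigma)\le2R_{\rm lin}(0)$.
- If $B_{k-1}<B\le B_k$ for some $1\le k\le N$, use $R_{\rm lin}(B_k)\le4R_{\rm lin}(B)$.
- If $B>B_N$, take $k=N$. Since $\sigma^2\le\delta B_N^2$, we have $R_{\rm lin}(B_N)\le2B_N^2\min_{\mathcal L}g^2$. The left side of (11) is then at most $(B/B_N)^2R_{\rm lin}(B_N)\le2R_{\rm lin}(B)$.

Let $\xi_j=l_j^\top\epsilon/\sigma_j\sim\mathcal N(0,1)$. Since $T_k\in\mathcal J_k$,
$$|T_k-\tau|\le Bg_k+\sigma_k(|\xi_k|+t_\delta).$$
Projection onto an interval satisfies $|T_j-\tau|\le\max\{|T_{j-1}-\tau|,\operatorname{dist}(\tau,\mathcal J_j)\}$. For $j>k$, (10) gives $\operatorname{dist}(\tau,\mathcal J_j)\le Bg_k+\sigma_j(|\xi_j|-t_\delta)_+$. Hence
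$$|T_N-\tau|\le Bg_k+\sigma_k(|\xi_k|+t_\delta)+\max_{j>k}\sigma_j(|\xi_j|-t_\delta)_+ ,$$
where an empty maximum is zero.

We have $\mathbb E(|\xi_j|-t_\delta)_+^2\le e^{-t_\delta^2/2}=\delta^2$ and $N\le4^{N-1}<1/\delta$. By (10), the maximum has second moment at most $N\delta\sigma_k^2\le\sigma_k^2$. Minkowski's inequality, Cauchy–Schwarz and (11) now give
$$\mathbb E(T_N-\tau)^2\le\{Bg_k+(2+t_\delta)\sigma_k\}^2\le4(9+2t_\delta^2)R_{\rm lin}(B),$$
which is the stated bound.

*Lower bound.* Use the construction (9) with $\sin^2\psi=\sqrt\delta$. Put $z_\perp=z-(z^\top v)v$, so that $\|z_\perp\|=\|z\|\sin\psi$. Let $m^2=\frac12\log(1/\delta)$ and $t=\sigma m/\|z_\perp\|$. We compare two distributions.

- Under $\mathbb P_0$, $\theta=0$ and $h=0$.
- Under $\mathbb P_1$, $\tau=t$, $D\theta=tz$ and $h=-t(z^\top v)v$. Then $\mathbb EY=tz_\perp$, and $h\in\mathcal H(B')$ with $B'=\sigma m\cot\psi$.

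First, $R_{\rm lin}(0)=\sigma^2/\|z\|^2=\sqrt\delta\,t^2/m^2$. Next, the weights $l=z_\perp/\|z_\perp\|^2$ lie in $\mathcal L$ and are orthogonal to $v$, so $g(l)^2\le\delta\|l\|^2$. Also $\delta B'^2\le\sigma^2m^2\sqrt\delta\le\sigma^2$. Hence $R_{\rm lin}(B')\le2t^2/m^2$.

Let $A$ be the supremum in the statement. The likelihood ratio $d\mathbb P_1/d\mathbb P_0$ has second moment $e^{m^2}=\delta^{-1/2}$ under $\mathbb P_0$. By Cauchy–Schwarz,
$$t\le\mathbb E_1|\hat\tau|+\mathbb E_1|\hat\tau-t|\le\{\delta^{-1/2}AR_{\rm lin}(0)\}^{1/2}+\{AR_{\rm lin}(B')\}^{1/2}\le(1+\sqrt2)\sqrt A\,\frac tm .$$
Thus $A\ge m^2/6=\log(1/\delta)/12$. ∎

### Proof of Proposition 5.2

*Part (i).* Let $x$ be the projection of $h$ onto the column space of $D$. It is centered, because that space contains $\mathbf 1$. If $x\ne0$, then $\mathcal I(x)\le\iota_D<\iota\le\mathcal I(h)$, and (6) gives
$$\|x\|^2=x^\top h\le\|x\|\|h\|\cos\omega.$$
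In all cases, therefore, $\|\Pi_D^\perp h\|\ge\|h\|\sin\omega$. Combine this with $|l^\top h|\le g(l)\|h\|$ and $\Pi_D^\perp h=\Pi_D^\perp\mathbb EY$.

*Part (ii).* The set of $\theta$ for which $D\theta$ is nonconstant and $\mathcal I(D\theta)>\iota$ is open and nonempty. It therefore contains a point with $c^\top\theta\ne0$. Changing the intercept, which does not affect $c^\top\theta$, we may assume that $D\theta\in E$.

For every real $t$, the parameter $t\theta$ with $h=-tD\theta$ is admissible and gives $\mathbb EY=0$. Under this one distribution, the confidence set must contain each real number with probability at least $1-\alpha$. By Fubini's theorem, its expected length is infinite. ∎

## D Proof of Proposition 6.1 and Corollary 6.2

We can write $P=P_0^{1/2}(I-\Pi')P_0^{1/2}$, where $\Pi'$ projects onto the column space of $P_0^{1/2}X$. Hence
$$0\preceq P\preceq P_0\preceq I,\qquad PX=0,\qquad\operatorname{tr}P\ge\operatorname{tr}P_0-p.$$
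In particular $P\mathbf 1=0$, so centering $h$ has no effect. The conditional bias of $\hat\tau_{GLS}$ is $(Z-\frac12\mathbf 1)^\top Ph/Z^\top PZ$. Its conditional variance is $\sigma^2\|PZ\|^2/(Z^\top PZ)^2\le\sigma^2/Z^\top PZ$.

### Proof of Proposition 6.1

*Part (i).* Write $Z=\pi+\zeta$, where $\pi$ is the vector of assignment probabilities. Then
$$\mathbb E(Z^\top PZ)=\pi^\top P\pi+\sum_iP_{ii}\pi_i(1-\pi_i)\ge\kappa n .$$
By independence, $\operatorname{Var}(2\pi^\top P\zeta)\le\|P(\pi-\frac12\mathbf 1)\|^2\le n/4$, and
$$\operatorname{Var}(\zeta^\top P\zeta)=\sum_iP_{ii}^2\operatorname{Var}(\zeta_i^2)+2\sum_{i\ne j}P_{ij}^2\,\mathbb E\zeta_i^2\,\mathbb E\zeta_j^2\le\tfrac14\operatorname{tr}(P^2)\le n/4 .$$
Thus $\operatorname{Var}(Z^\top PZ)\le n$. By Chebyshev's inequality, $Z^\top PZ\ge\kappa n/2$ with probability at least $1-4/(\kappa^2n)$. Both claims follow, since $|(Z-\frac12\mathbf 1)^\top Ph|\le n\Delta/2$.

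*Part (ii).* Take $\pi_i=\frac12+(\frac12-\eta)\operatorname{sign}\{(Ph)_i\}$. The variable
$$T=\frac{2(Z-\frac12\mathbf 1)^\top Ph}{n\Delta}$$
is at most 1 and has mean $1-2\eta$. Hence $T\ge(1-2\eta)/2$ with probability at least $(1-2\eta)/2$. On this event $0<Z^\top PZ\le n/4$, so the bias is at least $2\Delta T\ge(1-2\eta)\Delta$.

For the final statement, part (i) shows that the noise term vanishes in probability. It also shows that the bias vanishes if $\Delta\to0$ in probability. Otherwise, part (ii) provides assignment probabilities for which the bias does not vanish in probability. ∎

### Proof of Corollary 6.2

We first check the trace condition. In (i) and (iii), $\operatorname{tr}S=n$, so Jensen's inequality gives $\operatorname{tr}P_0\ge n/(1+\vartheta)$.

In (ii), let $\Lambda_i$ be the Laplacian of a single edge at site $i$, so that $\Lambda\succeq\Lambda_i$. The map $\Lambda\mapsto I-\vartheta(\Lambda+\vartheta I)^{-1}$ preserves the semidefinite order. Hence
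$$P_0\succeq\Lambda_i(\Lambda_i+\vartheta I)^{-1}=\Lambda_i/(2+\vartheta).$$
Every diagonal entry of $P_0$ is therefore at least $1/(2+\vartheta)$.

It remains to study $\Delta$, for which we use $\Delta^2\le\|Ph\|^2/n\le h^\top P_0h/n$.

*Part (i).* If cluster $k$ has size $n_k$ and confounder value $a_k$, then
$$h^\top P_0h=\sum_k\frac{n_ka_k^2}{1+\vartheta n_k}\le\frac{K_n\max_ka_k^2}{\vartheta}.$$
So $K_n/n\to0$ is sufficient.

Conversely, let the $a_k$ be independent uniform random signs. Then $\mathbb E\,hh^\top=S$. Since $P_0^{1/2}SP_0^{1/2}\preceq I/\vartheta$,
$$\mathbb E\,h^\top Ph=\operatorname{tr}(PS)\ge\operatorname{tr}(P_0S)-\frac p\vartheta\ge\frac{K_n}{1+\vartheta}-\frac p\vartheta .$$
Some choice of signs attains at least this value, and $n\Delta\ge h^\top Ph$ because $|h_i|=1$. So $K_n/n\to0$ is necessary.

*Parts (ii) and (iii).* Given $\varepsilon>0$, choose a smooth, compactly supported $f_0$ with $\mathbb E\{f(\mathbf s_1)-f_0(\mathbf s_1)\}^2<\varepsilon$. Take $h_i=f(\mathbf s_i)$ and $x_i=f_0(\mathbf s_i)$. Then
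$$h^\top P_0h\le2x^\top P_0x+2\|h-x\|^2,\qquad\mathbb E\|h-x\|^2<n\varepsilon .$$
By Markov's inequality, and since $\varepsilon$ is arbitrary, it suffices to show that $x^\top P_0x/n\to0$ in probability.

In (ii), $P_0\preceq\Lambda/\vartheta$, and $f_0$ is bounded and Lipschitz. Hence $x^\top P_0x$ is at most a constant times $\sum_{i\sim j}\min(1,\|\mathbf s_i-\mathbf s_j\|^2)$, which is $o_p(n)$ by assumption. For the $k$-nearest-neighbor graph, the expectation of this sum is at most $nk\,\mathbb E\min(1,d_n^2)$, where $d_n$ is the distance from $\mathbf s_1$ to its $k$th nearest neighbor. Almost surely, every ball around $\mathbf s_1$ has positive probability, so $d_n\to0$. The assumption follows by bounded convergence.

In (iii), the reproducing kernel Hilbert space of the Matérn kernel is a Sobolev space, so it contains $f_0$. The quantity $x^\top S^{-1}x$ is the smallest squared norm of an interpolant of $x$ in that space. It is therefore at most the squared norm of $f_0$. Since $P_0\preceq S^{-1}/\vartheta$, the quantity $x^\top P_0x$ is bounded in $n$. ∎
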